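# On the number of copies of the relaxation needed to optimize over a mixed-integer set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Dey and Günlük showed that crooked cross cuts yield all valid inequalities for a polyhedral mixed-integer set with two integer variables. Four linear programs therefore certify the optimal value of a linear objective. We determine when a bounded number of convex programs can also find this value. We consider deterministic algorithms that access a rational polytope, with $n$ integer variables and all coordinates in $[-R,R]$, only through convex programs that couple $k$ copies of it, as the separation problem for a $k$-term disjunction does. The number of programs can be bounded in terms of $n$ alone if and only if $k\ge n$. For $k<n$, it takes $\Omega(\log\log R)$ programs even to close a $1/\log R$ fraction of the integrality gap. In particular, a best crooked cross disjunction can be found by boundedly many programs with two copies, but not with one. The algorithm for $k=n$ also solves bounded integer programs in fixed dimension, with $m$ constraints and $s$-bit coefficients, in $O(m+s)$ arithmetic operations.

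## 1 Introduction

Consider the problem
$$\mathrm{opt}=\min\{cx+dy:(x,y)\in P\},\qquad P=\{(x,y)\in\mathbb Z^n\times\mathbb R^p: Ax+Gy\le b\},$$
where the data are rational and the continuous relaxation $P^{LP}$ lies in the box $[-R,R]^{n+p}$ for an integer $R\ge4$. A *crooked cross (CC) disjunction* [8] branches first on an integral linear form $\pi_1x$, and then on $(\pi_2-\pi_1)x$ in the lower branch and on $\pi_2x$ in the upper branch. This gives four *atoms*. An inequality that holds on the intersection of $P^{LP}$ with each atom is a *CC cut*.

Dash, Dey and Günlük [7, Lemma 2.1] proved that for $n=2$ every inequality valid for $P$ is a CC cut. Thus $cx+dy\ge\mathrm{opt}$ can be verified by four linear programs. Their lemma extends the corresponding fact for split cuts and $n=1$. That fact is also constructive: one solves the relaxation, branches on $x$, and solves two more linear programs. We ask whether this feature extends to $n\ge2$.

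For a polytope $Q$, let $K(Q)=\{\lambda(x,y,1):(x,y)\in Q,\ \lambda\ge0\}$. A *$k$-copy program* has the form
$$\min\{gv:\ v=(q^1,\dots,q^k,w)\in\mathcal D,\quad q^1,\dots,q^k\in K(P^{LP})\}.\tag{1}$$
Here $w$ is a vector of auxiliary variables and $\mathcal D$ is any compact convex set. The last coordinate of $q^i$ is the *weight* of the $i$th copy. A copy with positive weight represents a point of $P^{LP}$.

The linear programs at the nodes of a branch-and-cut tree are one-copy programs. By Balas's formulation [2], separation for a disjunction with $k$ atoms is a linear $k$-copy program, whose dual is a cut-generating linear program.

We order the vectors $v$ by comparing $(gv,v)$ lexicographically, and call the smallest feasible vector the *solution* of (1). An *algorithm* is deterministic, knows $n,p,R,c,d$, and learns about $P$ only by submitting programs. Each reply gives the solution or reports infeasibility. It also gives a *certificate*: a subsystem of $Ax+Gy\le b$ which, together with the box, yields the same outcome. For linear programs, optimal dual multipliers can be computed from a certificate. The algorithm must work whichever certificates it receives. We count programs, and all other computation is free.

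Our main result is that a number of programs depending only on $n$ suffices exactly when $k\ge n$. In Section 2 we prove a lemma on convex combinations of tuples of fewer than $n$ points. We use it in Section 3 to construct sets with one continuous variable that need $\Omega(\log\log R)$ programs when $k<n$. In Section 4 we show that boundedly many linear programs suffice when $k=n$. Section 5 gives the consequences for CC disjunctions and for integer programming in fixed dimension. Logarithms have base two. Unless stated otherwise, implied constants depend only on $n$.

## 2 Convex combinations of tuples of fewer than $n$ points

Let $B=[-1,1]^n$, and let $\mathcal U(N)$ be the finite set of unimodular matrices $W$ with $N^{-1}B\subseteq WB\subseteq NB$. For large $T$, every translate of $TWB$ contains many integer points, whereas a translate of $T^{-1}WB$ contains at most one. We show that a convex condition on fewer than $n$ points cannot distinguish these two kinds of sets.

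A *weighted $k$-tuple* consists of points $x^1,\dots,x^k\in\mathbb R^n$ and weights $\lambda^1,\dots,\lambda^k>0$. Given such tuples, indexed by $j$, and coefficients $\alpha_j\ge0$ that are not all zero, their *mixture* consists of the points
$$\frac{\sum_j\alpha_j\lambda^i_jx^i_j}{\sum_j\alpha_j\lambda^i_j},\qquad i=1,\dots,k.$$
This describes what happens to the copies in (1) under a convex combination.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and use two classical facts.

* (Hermite; see [16, Section 6.2].) There is $\kappa=\kappa(n)$ such that every lattice in an $n$-dimensional Euclidean space has a basis whose product of lengths is at most $\kappa$ times the determinant of the lattice.
* (Brudnyi and Ganzburg [6].) Let $f$ be a real polynomial of degree at most $r$, let $\mathcal A\subseteq\mathbb R^J$ be a convex body, and let $\mathcal E\subseteq\mathcal A$ have positive measure. Then $\max_{\mathcal A}|f|\le(4J\,\mathrm{vol}\,\mathcal A/\mathrm{vol}\,\mathcal E)^r\sup_{\mathcal E}|f|$.

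The idea of controlling short lattice vectors by such polynomial estimates comes from Kleinbock and Margulis [11].

**Lemma 2.1.** *For every $n\ge2$ there is a positive integer $C$ such that the following holds for all integers $1\le k<n$ and $T\ge4$. Suppose that for each $W\in\mathcal U(T^C)$ we are given a weighted $k$-tuple with points in $TWB$. Then some mixture of these tuples has all its points in $(2T)^{-1}W'B$ for some $W'\in\mathcal U(T^C)$.*

*Proof.* Call a quantity *moderate* if it is at most $T^{O(1)}$. All unimodular matrices used below, and their inverses, will have moderate entries. This determines $C$. Put
$$\Lambda=2\kappa T,\qquad s=C_0T^2,\qquad \tau=T/s,$$
where $C_0$ is a large integer depending on $n$. The constants in the estimates $O(1/s)$, $O(\tau)$ and $O(\Lambda\tau)$ below do not depend on $C_0$.

*Step 1: thin parallelepipeds.* Define a unimodular matrix $S$ by
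$$S^{-1}x=(x_1-sx_2,\ \dots,\ x_{n-1}-sx_n,\ x_n).$$
Each $x\in SB$ satisfies $|x_i-s^{1-i}x_1|\le2/s$ for all $i$. Let $J=2^kkn$. For $j=1,\dots,J$, obtain $V_j$ from the identity matrix by replacing its first column by $a_j=(1,j,\dots,j^{n-1})^\top$, and put $W_j=V_jS$. Then $TW_jB$ lies within distance $O(\tau)$ of the line spanned by a unit vector $e_j=a_j/|a_j|+O(1/s)$.

Any $n$ of the $a_j$ are linearly independent. By compactness, there is $\gamma=\gamma(n)\in(0,1)$ such that, for large $C_0$,
$$\text{each proper subspace of }\mathbb R^n\text{ is at distance less than }\gamma\text{ from at most }n-1\text{ of the }e_j.\tag{2}$$
We only use the tuples $(x^i_j,\lambda^i_j)_{i\le k}$ given for $W_1,\dots,W_J$.

*Step 2: balancing the weights.* Consider the transportation problem that assigns each $j$ to one $i\in\{1,\dots,k\}$, with $2^kn$ indices for each $i$, and maximizes the sum of $\ln\lambda^i_j$ over the assigned pairs. An integral optimal solution gives a partition $J_1,\dots,J_k$ of the indices. Exponentiating an optimal dual solution gives $\rho_j,\rho'_i>0$ such that
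$$\omega_{ij}:=\rho'_i\rho_j\lambda^i_j\le1,\qquad\text{with equality for }j\in J_i.$$
Let $Y_j$ be the $n\times k$ matrix with columns $\omega_{ij}x^i_j$. By Step 1, there are row vectors $h_j$ with
$$Y_j=e_jh_j+O(\tau).\tag{3}$$
Let $\mu\ge1$ be a moderate upper bound on $3\sum_j|Y_j|$, and define
$$Y(\alpha)=\sum_j\alpha_jY_j,\qquad \mathcal A=\Big\{\alpha\in[0,3]^J:\sum_{j\in J_i}\alpha_j\ge1\text{ for all }i\Big\}.$$
For $\alpha\in\mathcal A$, consider the mixture with coefficients $\rho_j\alpha_j$. Its $i$th point is the $i$th column of $Y(\alpha)$ divided by $\sum_j\alpha_j\omega_{ij}\ge1$. It therefore suffices to find $\alpha\in\mathcal A$ and $W'$ such that the columns of $Y(\alpha)$ lie in $(2T)^{-1}W'B$.

*Step 3: a family of norms.* Let $0<\delta\le\tau$, with $1/\delta$ moderate, be a number to be fixed in Step 4. Put
$$\Sigma(\alpha)=Y(\alpha)Y(\alpha)^\top+\delta^2I,\qquad\|z\|_\alpha^2=z^\top\Sigma(\alpha)^{-1}z.$$
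In this norm the columns of $Y(\alpha)$ have length at most $1$, and the coordinate vectors have length at most $1/\delta$. Taking $u=Y^\top\Sigma^{-1}z$ and $u'=\delta\Sigma^{-1}z$ shows that every $z$ can be written as
$$z=Y(\alpha)u+\delta u',\qquad |u|^2+|u'|^2=\|z\|_\alpha^2.\tag{4}$$

Suppose that, for some $\alpha\in\mathcal A$, all nonzero $z\in\mathbb Z^n$ have $\|z\|_\alpha>\Lambda$. Let the columns of $W'$ be a basis of $\mathbb Z^n$ given by Hermite's theorem for this norm. Cramer's rule and Hadamard's inequality give
$$\|W'^{-1}x\|_\infty\le\kappa\|x\|_\alpha/\Lambda=\|x\|_\alpha/(2T)\qquad\text{for all }x.$$
Thus the columns of $Y(\alpha)$ lie in $(2T)^{-1}W'B$. The entries of $W'^{-1}$ are at most $1/\delta$ in absolute value, so those of $W'$ are moderate too, and we are done.

We may therefore assume that every $\alpha\in\mathcal A$ admits a nonzero integer vector $z$ with $\|z\|_\alpha\le\Lambda$, and we derive a contradiction. By (4), these vectors lie in $\mathcal Z=\{z\in\mathbb Z^n:0<|z|\le2\mu\Lambda\}$. This set has moderate cardinality and does not depend on $\delta$.

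*Step 4: a common subspace.* The functions $\det\Sigma(\alpha)$ and $\|z\|_\alpha^2\det\Sigma(\alpha)$, for $z\in\mathcal Z$, are positive polynomials in $\alpha$ of degree at most $2n$. Call $\alpha\in\mathcal A$ *typical* if each of them is at least $\varepsilon$ times its maximum on $\mathcal A$. By the Brudnyi–Ganzburg inequality, the other points of $\mathcal A$ have volume at most
$$3^J(|\mathcal Z|+1)\,4J\,\varepsilon^{1/(2n)}.$$
We can thus choose $\varepsilon$ independently of $\delta$, with $1/\varepsilon$ moderate, so that every cube of side $\tau/\mu$ in $\mathcal A$ contains a typical point. Taking quotients of the polynomials gives
$$\|z\|_{\alpha'}\le\|z\|_\alpha/\varepsilon\qquad\text{for }z\in\mathcal Z\text{ and typical }\alpha,\alpha'.\tag{5}$$

Let $\mathcal L$ be the span of all $z\in\mathcal Z$ that have $\|z\|_\alpha\le\Lambda$ for some typical $\alpha$. We claim that, for every typical $\alpha$:

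(a) there are a nonzero $z\in\mathcal L\cap\mathbb Z^n$ and a vector $u$ with $|u|\le\Lambda$ and $|z-Y(\alpha)u|\le\Lambda\tau$;

(b) there is a unit vector $\xi\in\mathcal L^\perp$ with $|\xi^\top Y(\alpha)|\le\tau$.

Part (a) follows from (4). For (b), we use $k<n$ to choose a unit vector $\xi_0$ with $\xi_0^\top Y(\alpha)=0$. By (5), $\mathcal L$ has a basis of vectors $z\in\mathcal Z$ with $\|z\|_\alpha\le\Lambda/\varepsilon$. By (4), they satisfy $|\xi_0^\top z|\le\delta\Lambda/\varepsilon$. Their Gram matrix is integral and nonsingular with moderate entries, so its inverse has moderate entries.

The component of $\xi_0$ in $\mathcal L$ therefore has length at most $\delta$ times a moderate number that is independent of $\delta$. Fix $\delta$ so that this bound is at most $\tau/(2\mu)$. Normalizing the component of $\xi_0$ in $\mathcal L^\perp$ gives (b). In particular, $m:=\dim\mathcal L^\perp\ge1$.

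*Step 5: the contradiction.* Choose $j_1\in J_1,\dots,j_k\in J_k$ in turn, so that $e_{j_i}$ is at distance at least $\gamma$ from every subspace spanned by $\mathcal L$ and fewer than $m$ of the vectors chosen earlier. These subspaces are proper, and there are at most $2^k$ of them, so (2) permits this choice.

Let $E$ have columns $e_{j_i}$ and let $H$ have rows $h_{j_i}$. Let $F$ be the $m\times k$ matrix of the projections of the $e_{j_i}$ onto $\mathcal L^\perp$, written in an orthonormal basis. Any $r\le m$ columns of $F$ span a parallelepiped of $r$-volume at least $\gamma^r$.

For $\beta\in\{1,2\}^k$, let $\alpha^\beta$ have entry $\beta_i$ in position $j_i$ and zeros elsewhere. The cube $\alpha^\beta+[0,\tau/\mu]^J$ lies in $\mathcal A$, so it contains a typical point $\alpha$. By (3),
$$Y(\alpha)=E\,\mathrm{diag}(\beta)H+O(\tau).$$
Put $Z_\beta=F\,\mathrm{diag}(\beta)H$. By (b), for each $\beta$ there is a unit vector $\xi$ with $|\xi^\top Z_\beta|=O(\tau)$. Lemma A.1 in the Appendix now gives a $\beta$ such that
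$$|Hu|=O(|Z_\beta u|+\tau|u|)\qquad\text{for all }u.$$
For this $\beta$, part (a) gives a nonzero integer vector $z\in\mathcal L$ with $z=E\,\mathrm{diag}(\beta)Hu+O(\Lambda\tau)$ and $|u|\le\Lambda$. Projecting onto $\mathcal L^\perp$ yields $|Z_\beta u|=O(\Lambda\tau)$. Hence $|Hu|=O(\Lambda\tau)$, and so $|z|=O(\Lambda\tau)=O(1/C_0)$. For large $C_0$ this contradicts $|z|\ge1$. ∎

The lemma fails for $k=n$ and $T\ge n$, even with unit weights. The lower triangular matrices with positive diagonal and determinant at least $1$ form a convex set. For each $W$, this set contains the Cholesky factor of $WW^\top$, whose columns lie in $WB$. By Hadamard's inequality, no member has all its columns in $(2T)^{-1}W'B$. We exploit this in Section 4.

## 3 Mixed-integer sets that need many programs

Basu and Oertel [5] and Basu, Jiang, Kerger and Molinaro [4] prove lower bounds for mixed-integer optimization with first-order oracles, which examine one prescribed point at a time. Those bounds do not carry over to our setting: they grow with $R$ already for $n=1$, where three linear programs suffice. We also use an adversary in the manner of Nemirovski and Yudin [14], but ours must supply exact solutions of programs of the form (1).

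Fix $n\ge2$, and take $C$ from Lemma 2.1. There will be one continuous variable $y$, called the *height*, and the objective is to minimize it. Let $o=(\frac12,\dots,\frac12)$. The *slice* of $Q\subseteq\mathbb R^{n+1}$ at height $h$ is $\{x:(o+x,h)\in Q\}$. Define
$$T_0=4,\quad T_r=4T_{r-1}^{C+1},\qquad L_0=1,\quad L_r=2L_{r-1}+3.$$
Fix integers $D\ge1$ and $M\ge2T_D^2+1$.

A *chain* is a finite sequence of pairs $(S_i,\ell_i)$, $i\ge1$, that starts with $(T_D^{-1}B,0)$ and ends with $(T_DB,L_D)$. The $\ell_i$ are strictly increasing integers, and the $S_i$ are rational polytopes with $2S_i\subseteq S_{i+1}$. Put $h_i=M^{\ell_i}$, $h_0=0$ and $S_0=\{0\}$. The *polytope of the chain* is the convex hull of the sets $(o+S_i)\times\{h_i\}$, $i\ge0$.

**Lemma 3.1.** *For $0\le\theta\le1$, the slice of this polytope at height $(1-\theta)h_i+\theta h_{i+1}$ is $(1-\theta)S_i+\theta S_{i+1}$.*

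*Proof.* It suffices to show that the set with these slices is convex. For $\|u\|_1=1$, the maximum of $ux$ over its slice is a piecewise linear function of the height. At a breakpoint $h_i$, the left slope is at least $1/(2T_Dh_i)$ and the right slope is at most $T_D/((M-1)h_i)$. By the choice of $M$, all these functions are concave. ∎

We next arrange chains in a finite tree. A node has an *order* $r$, a unimodular matrix $U$, an integer $\ell$, and a chain in which
$$(T_r^{-1}UB,\ \ell)\qquad\text{and}\qquad(T_rUB,\ \ell+L_r)\tag{6}$$
are consecutive. Its *window* is the interval of heights $[M^\ell,M^{\ell+L_r}]$. The root has $r=D$, $U=I$ and $\ell=0$. The nodes of order $0$ are the leaves.

For a node of order $r\ge1$, write $T=T_{r-1}$ and $L=L_{r-1}$. For each $W\in\mathcal U(T^C)$ it has two children, both of order $r-1$ and with matrix $UW$. Their chains arise by inserting the following pairs between those in (6):
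$$\begin{array}{llll}
\text{low child:}&(T^{-1}UWB,\ \ell+1),&(TUWB,\ \ell+L+1),&(2T^{C+1}UB,\ \ell+L+2);\\[2pt]
\text{high child:}&((2T)^{-1}UWB,\ \ell+1),&(T^{-1}UWB,\ \ell+L+2),&(TUWB,\ \ell+2L+2).
\end{array}$$
These are chains because $T^{-C}B\subseteq WB\subseteq T^CB$. The low children have window $[M^{\ell+1},M^{\ell+L+1}]$, and the high children have window $[M^{\ell+L+2},M^{\ell+2L+2}]$.

A polytope *fits* a node if its slices agree with those of the node's polytope at all heights outside the interior of the window. By Lemma 3.1, a polytope that fits a child also fits the parent. If a polytope fits a node other than the root, its slices increase with the height on $[0,M^{L_D}]$. Indeed, their support functions are concave in the height and increase on the last segment of the chain.

**Lemma 3.2.** *Let $1\le k<n$. For every $k$-copy program, every node of positive order has a child with the following property. For each polytope that fits the child, either the program is infeasible, or some copy in its solution has weight zero or height outside the child's window.*

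*Proof.* Suppose not. For each $W$, choose a polytope $Q_W$ fitting the low child for $W$ such that all copies in the solution $v_W$ have positive weight and height in the low window. Since slices increase, each point $(x,y)$ they represent satisfies $U^{-1}(x-o)\in TWB$.

Lemma 2.1 gives a matrix $W'$ and a convex combination $v^*\in\mathcal D$ of the $v_W$ whose copies represent points with $x-o\in(2T)^{-1}UW'B$. Their heights still lie in the low window. Hence $v^*$ is feasible for every polytope that fits the high child for $W'$.

Choose such a polytope for which all copies in the solution $v'$ have positive weight and height in the high window. Let $v_W$ be the largest of the solutions chosen for the low children. In our ordering,
$$v'\preceq v^*\preceq v_W.$$
The points represented in $v'$ have height at least $M^{\ell+L+2}$ and satisfy $x-o\in TUW'B\subseteq2T^{C+1}UB$. Thus $v'$ is feasible for $Q_W$, and $v_W\preceq v'$. We conclude that $v'=v_W$, which is impossible because the two windows are disjoint. ∎

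A program is *settled* at a node if its outcome is the same for all polytopes that fit the node. It is then settled at all descendants. Let $N_0=0$ and $N_k=1+2kN_{k-1}$.

**Lemma 3.3.** *Let $0\le k<n$. From any node of order at least $N_k$, one can descend at most $N_k$ steps to a node at which a given $k$-copy program is settled.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Pass to the child given by Lemma 3.2, and let $[h^-,h^+]$ be its window. Let $Q^-$ and $Q^+$ be the parts of its polytope with $y\le h^-$ and $y\ge h^+$.

For each $i$ and each sign, add the constraint $q^i\in K(Q^\pm)$ to $\mathcal D$ and treat $q^i$ as auxiliary, keeping the ordering of the vectors $v$. This gives $2k$ programs with $k-1$ copies. For any polytope fitting the child, their feasible vectors are feasible for the original program. By Lemma 3.2, the original solution, if there is one, is feasible for one of them. It is therefore the smallest of their solutions, and the original program is infeasible exactly when all of them are. Now settle the $2k$ programs one after another. ∎

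**Theorem 3.4.** *For every $n\ge2$ there is $c_n>0$ such that the following holds for all large $R$. Consider the feasible instances with $p=1$, objective $y$ and relaxation value $0$. Any deterministic algorithm that uses only programs with fewer than $n$ copies, and always returns a number in $[\mathrm{opt}/\log R,\ \mathrm{opt}]$, needs at least $c_n\log\log R$ programs in the worst case.*

*Proof.* Let $M=2^{\lfloor\sqrt{\log R}\rfloor}$. As $\log T_D\le2(C+2)^D$ and $L_D<2^{D+2}$, we can choose $D=\Omega(\log\log R)$ with $2T_D^2+1\le M$ and $L_D\le\sqrt{\log R}$. All polytopes of the tree then lie in $[-R,R]^{n+1}$.

For a node $\nu$ other than the root, let $Q_\nu$ be its polytope, and let $\widehat Q_\nu$ be the convex hull of the polytopes of the leaves in its subtree. We claim that $\widehat Q_\nu$ fits $\nu$. It clearly contains $Q_\nu$. Take a point outside $Q_\nu$ whose height is not in the interior of the window. Join it to an interior point of $Q_\nu$ lying strictly on the same side of the window. The segment crosses the boundary of $Q_\nu$ at a height outside the window, and a supporting inequality there cuts off the given point. This inequality is valid for every polytope that fits $\nu$, because such a polytope coincides with $Q_\nu$ near the crossing. The claim follows.

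The adversary starts at a child of the root. Given a program, it descends at most $N_{n-1}$ steps to a node $\nu$ where the program is settled. It returns the common outcome, with the facet inequalities of $\widehat Q_\nu$ as certificate. All replies so far are correct for the polytope of any leaf in the subtree of $\nu$, described by its own facets together with the inequalities already returned.

If the algorithm stops after fewer than $(D-1)/N_{n-1}$ programs, the current node is not a leaf. Choose one leaf in the subtree of a low child and one in the subtree of a high child.

For unimodular $U$, the vector $U^{-1}o$ is half-integral and not integral. Hence $o+\frac14UB$ contains no integer point, whereas $o+4UB$ contains one. The optimal value for a leaf therefore lies in its window and exceeds the lower endpoint. Since windows are nested along the tree, the optimal values for our two leaves differ by a factor greater than $M\ge\log R$. The algorithm gives the same output for both, so it fails on one of them. ∎

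For example, the bound applies to algorithms that can solve cut-generating programs for split disjunctions when $n\ge3$, and for CC disjunctions when $n\ge5$. We do not treat randomized algorithms.

## 4 Programs with $n$ copies

Lenstra's algorithm [12] branches in a direction in which the feasible region is thin. Eisenbrand [9] avoids bisection on the objective by locating a level at which the lattice width is near a prescribed constant. We follow this plan, and show that $2n$ linear programs with at most $n$ copies locate such a level. The theorems of John and Minkowski and the flatness theorem, used below, can be found in [3].

The *width* of a polytope $S$ along $\pi$ is $\max_S\pi x-\min_S\pi x$. Its *lattice width* is the minimum over nonzero integral $\pi$. By the flatness theorem, there is a positive integer $\phi=\phi(n)$ such that every polytope in $\mathbb R^n$ of lattice width at least $\phi$ contains an integer point. Fix a power of two $V\ge(n\phi)^n$.

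Let $(x^0,y^0)$ solve the relaxation, with value $t_0$. Let $\bar t$ be the maximum of the objective on the box, and put
$$S_t=\{x:(x,y)\in P^{LP}\text{ and }cx+dy\le t\text{ for some }y\}.$$
Given $\Pi\in\mathbb Z^{r\times n}$ of rank $r\ge1$, put $u^0=\Pi x^0$ and $N=\lceil n\log(2R\|\Pi\|_\infty)\rceil$, where $\|\Pi\|_\infty$ is the largest absolute row sum. The two *level programs* for $\Pi$, one for each sign, minimize $t\in[t_0,\bar t]$ subject to
$$\begin{aligned}
&(x^i,y^i)\in P^{LP},\quad cx^i+dy^i\le t,\quad u^i=\Pi x^i&&(1\le i\le r),\\
&u^i_j=u^1_j&&(1\le j<i\le r),\\
&\delta_1=\pm(u^1_1-u^0_1),\quad\delta_i=u^i_i-u^1_i&&(2\le i\le r),\\
&\delta_i\ge2^{-N},\quad -N\le l_i\le e-1+2^{-e}\delta_i&&(1\le i\le r,\ \ e=-N,\dots,N),\\
&l_1+\dots+l_r\ge\log V.
\end{aligned}$$
These are linear $r$-copy programs.

On $[2^{-N},2^N]$, the function $\min_e(e-1+2^{-e}\delta)$ interpolates $\log\delta$ at the powers of two, so it lies between $\log\delta-1$ and $\log\delta$. Also, $\delta_i\le2R\|\Pi\|_\infty$. The last two lines therefore imply $\prod_i\delta_i\ge V$. Conversely, they can be satisfied whenever the $\delta_i$ are positive and $\prod_i\delta_i\ge2^rV$.

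**Lemma 4.1.** *Let $t\in[t_0,\bar t]$ be rational. If neither level program for $\Pi$ has a feasible point of value at most $t$, then $S_t$ has lattice width at most $8n^2V$.*

*Proof.* If the rational polytope $\Pi S_t$ is not full-dimensional, the lattice width is zero. Otherwise, John's theorem gives
$$a+L\mathbb B\subseteq\Pi S_t\subseteq a+rL\mathbb B,$$
where $\mathbb B$ is the Euclidean unit ball. We may take $L$ lower triangular with positive diagonal. Denote its columns by $L_i$.

Put $u^1=a\pm L_1/2$, with the sign chosen so that $|u^1_1-u^0_1|\ge L_{11}/2$, and put $u^i=u^1+L_i/2$ for $i\ge2$. These points lie in $\Pi S_t$ and satisfy the equations of one level program, with $\delta_i\ge L_{ii}/2$. The hypothesis thus implies $\det L<4^rV$. Minkowski's theorem gives a nonzero integral row vector $\mu$ with $\|\mu L\|_\infty\le4V$. The width of $S_t$ along $\mu\Pi$ is at most $2r|\mu L|\le8n^2V$. ∎

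To find a thin direction we use a standard rounding argument, as in [12]. Let $S\subseteq\mathbb R^n$ be a polytope and let $w^0,\dots,w^n\in S$. Suppose that, for each $i\ge1$, there is a linear form $a_i$ that vanishes on $w^j-w^0$ for $j<i$, does not vanish on $w^i-w^0$, and satisfies
$$|a_i(x-w^0)|\le2|a_i(w^i-w^0)|\qquad\text{for all }x\in S.\tag{7}$$
For $x\in S$, write $x-w^0=\sum_i\theta_i(w^i-w^0)$. Applying $a_i$ gives $|\theta_i|\le2+2\sum_{j>i}|\theta_j|$. Hence, for every $\pi$,
$$|\pi(x-w^0)|\le3^n\max_i|\pi(w^i-w^0)|\qquad\text{for all }x\in S.\tag{8}$$
For $S=S_t$, start with $w^0=x^0$. At step $i$, choose any nonzero rational $a_i$ vanishing on the earlier differences, and let $w^i$ maximize $|a_i(x-w^0)|$. With at most $2n$ one-copy linear programs, we obtain either the points $w^i$ or a rational hyperplane containing $S_t$.

**Theorem 4.2.** *For every $n\ge1$ there is an algorithm that finds an optimal point of $P$, or reports that $P$ is empty, using linear programs with at most $n$ copies. The number of programs is bounded by a function of $n$ alone.*

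*Proof.* Solve the relaxation, and stop if it is infeasible. Put $\Pi_n=I$. For $r=n,\dots,1$, solve the two level programs for $\Pi_r$. If both are infeasible, set $t=\bar t$ and leave the loop.

Otherwise take the better solution, of value $t_r$. The matrix $\Gamma_r$ with columns $u^1-u^0,u^2-u^1,\dots,u^r-u^1$ is triangular, and $|\det\Gamma_r|\ge V$. By Minkowski's theorem, we can find a nonzero integer vector
$$z_r=\Gamma_r\theta\qquad\text{with}\quad\|\theta\|_\infty\le1/(n\phi).\tag{9}$$
Let the rows of $\Pi_{r-1}$ be a basis of the lattice $\{\mu\Pi_r:\mu\in\mathbb Z^r,\ \mu z_r=0\}$, and continue.

Suppose that the loop runs to the end. Put $t=\max_rt_r$, and let $H\subseteq S_t$ be the convex hull of $x^0$ and all points $x^i$ in the chosen solutions. Given a nonzero integral $\pi$, take the smallest $r$ such that $\pi=\mu\Pi_r$ with $\mu$ integral. Then $|\mu z_r|\ge1$. By (9), some entry of $\mu\Gamma_r$ has absolute value at least $\phi$. Thus $H$ has lattice width at least $\phi$, and we can find an integer point $\hat x\in H$. In particular, $\mathrm{opt}\le t$.

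If $t=t_0$, one more linear program with $x=\hat x$ gives an optimal point. If $t>t_0$, apply Lemma 4.1 at the level $(t_0+t)/2$, with an $r$ for which $t_r=t$. As $S_{(t_0+t)/2}\supseteq(x^0+S_t)/2$, the lattice width of $S_t$ is at most $16n^2V$. If we left the loop early, the same bound follows directly from Lemma 4.1. In both cases, $S_t$ contains the $x$-part of every optimal point.

Now apply the rounding procedure to $S_t$. Unless it returns a hyperplane, choose a nonzero integral $\pi$ with $\max_i|\pi(w^i-w^0)|\le16n^2V$. By (8), the integer points of $S_t$ lie on $O(1)$ known rational hyperplanes.

On each hyperplane that contains integer points, an affine unimodular change of variables gives a problem with $n-1$ integer variables and a known bounding box. A program with $r$ copies of its relaxation is a program with $r$ copies of $P^{LP}$. We solve these problems recursively. A problem without integer variables takes one linear program. ∎

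Theorems 3.4 and 4.2 together show that $n$ is exactly the number of copies needed for a bound independent of the data.

## 5 Other implications

We first return to two integer variables. Baes, Oertel, Wagner and Weismantel [1] minimize a convex function of two integer variables with $O(\log R)$ continuous subproblems. Paat, Schlöter and Speakman [15] construct optimality certificates with four facets by a sequence of local updates. For the certificates of [7] we obtain the following.

**Corollary 5.1.** *Let $n=2$ and $P\ne\emptyset$. A CC disjunction that yields the cut $cx+dy\ge\mathrm{opt}$ can be found with $O(1)$ linear programs with at most two copies. With one-copy programs, a deterministic algorithm needs $\Omega(\log\log R)$ programs in the worst case to find a CC disjunction that closes a $1/\log R$ fraction of the integrality gap.*

*Proof.* Run the algorithm of Theorem 4.2, and let $P'$ be the mixed-integer set defined by the box and all certificates received. Every reply is also correct for $P'$, so $P'$ has the same optimal value. By [7, Lemma 2.1], the inequality $cx+dy\ge\mathrm{opt}$ is a CC cut for $P'$. As $P'$ is known explicitly, enumeration finds a disjunction that yields this cut. The same disjunction works for $P$.

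The second claim follows from Theorem 3.4, because four one-copy programs compute the bound given by a CC disjunction. ∎

Next consider explicitly given integer programs in fixed dimension, with $m$ constraints and coefficients of $s$ bits. Eisenbrand [9] solves them with an expected number $O(m+s\log m)$ of arithmetic operations. Eisenbrand and Laue [10] obtain $O(m+s)$ in the plane. Theorem 4.2 extends the latter bound to every fixed dimension. Comparisons and rounding count as arithmetic operations.

**Corollary 5.2.** *Fix $n$ and $p$. Suppose that $Ax+Gy\le b$ has $m$ rows and defines a polytope, and that all data are integers of at most $s$ bits. Then the problem can be solved deterministically with $O(m+s)$ arithmetic operations on numbers of $O(s)$ bits. The constants depend on $n$ and $p$.*

*Proof.* We may take $R=2^{O(s)}$. The algorithm of Theorem 4.2 has boundedly many steps, and each produces numbers whose size is linear in the size of the numbers it receives. In particular, $N=O(s)$ in every level program. Each linear program thus has $O(1)$ variables and $O(m+s)$ constraints. Megiddo's algorithm [13] solves it with $O(m+s)$ operations.

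Apart from linear algebra in fixed dimension, the remaining steps are extended gcd computations and the searches for $z_r$, $\hat x$ and $\pi$. Each search amounts to boundedly many integer programs with a fixed number of variables and constraints. Each of these computations takes $O(s)$ operations [9]. ∎

Finally, for completeness, we check by a routine bisection that the rate in Theorem 3.4 cannot be increased.

**Proposition 5.3.** *For fixed $n$, the problem can be solved with $O(\log\log R)$ linear one-copy programs.*

*Proof.* With $O(1)$ such programs we can find an integer point of $S_t$ or show that there is none. Indeed, the rounding procedure gives a hyperplane or a simplex. If the simplex contains no integer point, flatness and (8) reduce the question to $O(1)$ hyperplanes, on which we recurse. We may thus assume $t_0<\mathrm{opt}<\infty$, and we can test whether a given $t$ is less than $\mathrm{opt}$.

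We now round $S_{\mathrm{opt}}$, starting from $w^0=x^0$ and using forms with $\|a_i\|_\infty=1$. For an integer $e$, two linear programs give the least objective value $t(e)$ on the part of $P^{LP}$ where $|a_i(x-w^0)|\ge2^e$. By bisection over $|e|\le C_1\log R$, for a large constant $C_1$, find the largest $e$ with $t(e)<\mathrm{opt}$. Let $w^i$ be the $x$-part of the minimizer. Then (7) holds, because $S_{\mathrm{opt}}$ is the closure of $\bigcup_{t<\mathrm{opt}}S_t$.

If there is no such $e$, then $S_{\mathrm{opt}}$ lies in a known slab of the box of volume less than $1/n!$. The integer points of this slab lie on one hyperplane. Otherwise we finish with a simplex without integer points, and (8) gives $O(1)$ hyperplanes.

The integer points of the box on any hyperplane also lie on a hyperplane spanned by integer points of the box. Its coefficients can be taken to be integers of absolute value $R^{O(1)}$. We can therefore recurse with $n-1$ integer variables bounded by $R^{O(1)}$. ∎

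## A Appendix

**Lemma A.1.** *Let $1\le m,k\le n$, $0<\gamma<1$ and $\tau>0$. Let $F$ be an $m\times k$ matrix with columns of length at most $1$, any $r\le m$ of which span a parallelepiped of $r$-volume at least $\gamma^r$. Let $H$ be a $k\times k$ matrix, and put $Z_\beta=F\,\mathrm{diag}(\beta)H$ for $\beta\in\{1,2\}^k$. Suppose that for each $\beta$ there is a unit vector $\xi$ with $|\xi^\top Z_\beta|\le\tau$. Then, for some $\beta$,*
$$|Hu|=O(|Z_\beta u|+\tau|u|)\qquad\text{for all }u\in\mathbb R^k,$$
*with a constant depending only on $n$ and $\gamma$.*

*Proof.* For a matrix $X$ with $k$ columns, let $\sigma_1(X)\ge\dots\ge\sigma_k(X)$ be its singular values, padded with zeros. Let $p_r(X)$ be the Euclidean norm of its vector of $r\times r$ minors, with $p_0=1$. Then $p_r(X)$ is within a constant factor of $\sigma_1(X)\cdots\sigma_r(X)$, and
$$\det(X^\top X+\tau^2I)=\sum_{r=0}^k\tau^{2(k-r)}p_r(X)^2.\tag{10}$$

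By the Cauchy–Binet formula, the matrix of $r\times r$ minors of $Z_\beta$ is
$$\sum_{|S|=r}\Big(\prod_{i\in S}\beta_i\Big)f_Sh_S.$$
Here the column vector $f_S$ lists the $r\times r$ minors in the columns $S$ of $F$, and the row vector $h_S$ lists those in the rows $S$ of $H$. The coefficients of a multilinear polynomial are fixed linear combinations of its values on $\{1,2\}^k$. Since $|f_S|\ge\gamma^r$ for $r\le m$, it follows that
$$p_r(H)=O\big(\max_\beta p_r(Z_\beta)\big)\qquad\text{for }r\le\min(m,k).\tag{11}$$
We also have $|Z_\beta u|\le2\sqrt k\,|Hu|$, and hence $\sigma_i(Z_\beta)=O(\sigma_i(H))$ for all $i$.

Suppose that $m<k$. The hypothesis gives $\sigma_m(Z_\beta)\le\tau$, so (11) yields
$$\sigma_1(H)\cdots\sigma_m(H)=O\big(\sigma_1(H)\cdots\sigma_{m-1}(H)\,\tau\big).$$
Thus $\sigma_m(H)=O(\tau)$, and $p_r(H)=O(\tau^{r-m}p_m(H))$ for $r>m$.

Whether or not $m<k$, it now follows from (10) and (11) that some $\beta$ satisfies
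$$\det(H^\top H+\tau^2I)=O\big(\det(Z_\beta^\top Z_\beta+\tau^2I)\big).$$
The eigenvalues of the form $|Z_\beta u|^2+\tau^2|u|^2$ relative to $|Hu|^2+\tau^2|u|^2$ are at most $4k$, and their product is bounded below by a positive constant. Each of them is therefore bounded below by a positive constant. ∎
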